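# The Limits of Closed Forms for Weighted Model Counting: Unconditional Impossibility Results at Generic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted First-Order Model Counting (WFOMC) has a closed form for two-variable logic with counting quantifiers (C²) and cardinality constraints. We ask which theories with more variables can be brought into this form. We allow arbitrary auxiliary predicates, complex symmetric weights, linear cardinality constraints and a linearly larger domain. We require only that the total counts agree exactly, for a Zariski-dense set of weights of the given theory.

Without any complexity assumption, we prove that none of the six open cases listed by Beame et al., which include transitivity and triangles, has such a closed form. This remains true when acyclicity, connectivity and equivalence axioms are available. We then give two classifications for closed forms without axioms. A Markov Logic Network with quantifier-free soft constraints, over unary and irreflexive binary predicates, has closed forms in all two-variable contexts exactly when its weight is a function of its 1-type and 2-type counts. On graphs we classify the networks that have a closed form, also allowing universal hard constraints without equality.

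The results do not cover a single algebraic weight, or formulas normalized by $n!$.

## 1 Introduction

Statistical relational models describe large random structures with a few first-order formulas. Lifted inference answers queries about them without grounding, usually by evaluating a weighted model count

$$\mathrm{WFOMC}(\Phi,\mathbf z,n)=\sum_{\omega\models\Phi}\ \prod_P z_P^{|P^\omega|},$$

where $\omega$ ranges over structures on $n$ elements and $z_P$ is the weight of the predicate $P$.

Malhotra and Serafini (2022) express this count, for C² with cardinality constraints, as one sum over the numbers of 1-types and 2-types. Their aim was a formula that can be extended to larger classes of sentences. They also observed that it accommodates weight functions of these numbers that are not symmetric.

How far can the formula be extended? Syntax does not settle this. Counting quantifiers cannot be defined in FO², yet auxiliary predicates, negative weights and cardinality constraints turn them into an FO² count. Some other encoding might do the same for transitivity. It would not even have to respect individual models, as long as the totals came out right.

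We show how to rule out all such encodings at once. A *closed form*, defined in Section 3, is an instance of the formula of Malhotra and Serafini that reproduces the counts of a theory for a Zariski-dense set of weights. Its own symmetric weights may depend on those of the theory in any way. We prove the following, unconditionally.

1. *Transitivity and triangles have no closed form.* The same holds for the other cases left open by Beame et al. (2015), even if any number of relations may be declared acyclic, connected or equivalence relations (Theorem 2). In particular, at a transcendental weight such as $e$, no C² sentence with linear cardinality constraints and complex weights has the same counts as transitivity.
2. *Acyclicity and connectivity are proper extensions.* The counts of acyclic digraphs and of connected graphs by number of edges have no closed form without axioms (Theorem 3), although both are computable in polynomial time.
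3. *Among soft Markov Logic Networks, the weight functions of Malhotra and Serafini are the largest possible class.* Consider quantifier-free soft constraints in any number of variables, over unary and irreflexive binary predicates. They have closed forms in all two-variable contexts if and only if the resulting weight depends only on the 1-type and 2-type counts (Theorem 4).
4. *On graphs there is a dichotomy that includes hard constraints.* With universal hard constraints without equality, a closed form exists in exactly two cases. Either the models have boundedly many twin classes, or all graphs are models and the weight depends only on the numbers of vertices and edges (Theorem 5).

The difficulty is that a total count says nothing visible about any individual model. We recover that information modulo a prime $p$. When $n$ is a sum of widely spaced powers of $p$, the count behaves like a sum over structures with one element for each power. Each pair of these elements contributes at its own digit position in the exponent of $\mathbf z$, so the symmetry between elements is broken. A closed form then imposes a rank bound on the weights of individual structures (Theorem 1).

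After discussing related work, we define closed forms, reduce them modulo a prime and prove the rank bound. Three further sections apply it to three-variable sentences, soft constraints and hard constraints. Some routine proofs are in the appendix.

## 2 Related Work

Van den Broeck (2011) and Van den Broeck, Meert and Darwiche (2014) showed that FO² is domain-liftable, and Beame et al. (2015) gave a closed formula for it. Kuusisto and Lutz (2018) added a functionality axiom, Kuželka (2021) added counting quantifiers, and Malhotra and Serafini (2022) extended the closed formula accordingly. Later algorithms handle trees (van Bremen and Kuželka 2023), a linear order (Tóth and Kuželka 2023), acyclicity and connectivity (Malhotra, Bizzaro and Serafini 2025), and modulo counting (Sun et al. 2026).

The negative results closest to ours are conditional. Jaeger (2015) gives lower bounds assuming NETIME ≠ ETIME. Beame et al. construct a $\#\mathrm P_1$-complete FO³ sentence and conclude that there is no general closed formula unless $\#\mathrm P_1$ is in polynomial time. Kuang et al. (2025) prove $\#\mathrm P_1$-hardness for two linear orders or two acyclic relations. Our results concern formulas rather than running time. They need no assumption, and they also apply to some polynomial-time problems.

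Several of our tools are borrowed. Counting fixed points of $p$-groups and classifying blocks up to substitution go back to Blatter and Specker (1984). Dörfler et al. (2019) use Sylow subgroups in counting complexity. Splitting a series by the base-$p$ digits of its exponents follows Christol (1979), and Garrabrant and Pak (2015) use residues to exclude another kind of formula, P-recursiveness. Connection matrices are due to Freedman, Lovász and Schrijver (2007), and Kotek and Makowsky (2014) use them to prove non-definability. Our Lemma 4 is modeled on the alternating-sum identity of Draisma et al. (2012). The work on connection matrices starts from a formula for the weight of each individual structure. We derive a rank bound from the totals alone.

## 3 Closed Forms for WFOMC

Vocabularies are finite and relational, with equality. Predicates are unary or binary unless stated otherwise. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator.

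**Definition 1 (Network).** A *network* consists of a first-order or monadic second-order sentence $\Phi$, the hard constraint, and finitely many quantifier-free soft constraints $\phi_i$ with real weights $\theta_i>0$. Let $N_i(\omega)$ be the number of tuples satisfying $\phi_i$ in $\omega$. The weight of $\omega$ and the *count polynomial* are

$$W(\omega)=\mathbf 1[\omega\models\Phi]\prod_i\theta_i^{N_i(\omega)},\qquad T_n(\mathbf z)=\sum_{\omega\text{ on }[n]}W(\omega)\prod_Pz_P^{|P^\omega|}.$$

We denote the network by $W$. There is no bound on the number of variables. A sentence is a network without soft constraints.

**Example 1.** For transitivity, $\forall xyz.\,E(x,y)\wedge E(y,z)\to E(x,z)$, the coefficient of $z^m$ in $T_n$ is the number of transitive relations on $[n]$ with $m$ pairs. Thus $T_2(z)=1+4z+5z^2+2z^3+z^4$.

**Definition 2 (Scheme).** A *scheme* consists of integers $r\ge1$ and $r_0,n_0\ge0$, a function $g$, and a sentence $\Psi=\forall xy.\psi$ with $\psi$ quantifier-free. The vocabulary of $\Psi$ is arbitrary, with arities at most two. Values of nullary predicates count as part of every 1-type.

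For a structure, let $\mathbf k$ list the number of elements of each 1-type, and let $\mathbf h$ list the cardinalities of the binary predicates. The function $g$ is a complex polynomial in finitely many factors of these kinds:

- **(G1)** $\gamma(\mathbf k)$, where $\gamma$ is any function with values in a finitely generated subring of $\mathbb C$, for example any integer-valued function;
- **(G2)** $\mathbf 1[\ell(\mathbf h)\ge P(\mathbf k)]$, where $\ell$ is an integer linear form and $P$ an integer polynomial;
- **(G3)** $\alpha^{P(\mathbf k,\mathbf h)}$, where $\alpha\in\mathbb C\setminus\{0\}$ and $P$ is an integer polynomial.

A *scheme with axioms* may also use:

- **(G4)** the indicator that a binary predicate is acyclic, is weakly connected, or is an equivalence relation.

For symmetric weights $\mathbf y=(y_P,\bar y_P)_P$, the value of the scheme is

$$Z_n(\mathbf y)=\sum_{\omega\models\Psi,\ \omega\text{ on }[rn+r_0]}g(\omega)\prod_Py_P^{|P^\omega|}\,\bar y_P^{|(\neg P)^\omega|}.$$

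Without axioms, grouping the models by their 1-type and 2-type counts gives the sum $\sum w(\mathbf k,\mathbf h)F(\mathbf k,\mathbf h,\Psi)$ of Malhotra and Serafini. Their $\mathbf h$ counts 2-types, and such counts become cardinalities once we add defined predicates. Some restriction on $g$ is necessary, since an arbitrary weight function could simply contain the answer.

Their Theorems 2 and 3 turn every C² sentence with linear cardinality constraints and symmetric weights into a scheme. The signs and factorials become symmetric weights, and the constraints become factors (G2). The translation preserves the total weight above each model, so axioms can be carried along. (The divisor in their Theorem 3 should be $m!^{|A|+|B|}$ rather than $m!^{|A|}$, since elements of $B$ also have ordered witnesses. It is a symmetric weight in either case.)

**Definition 3 (Closed form).** A scheme *matches* $W$ at a complex vector $\mathbf z$ if there is a complex vector $\mathbf y$ with $T_n(\mathbf z)=Z_n(\mathbf y)$ for all $n\ge n_0$. The network *has a closed form* if some scheme matches it on a Zariski-dense set of vectors $\mathbf z$. A *closed form with axioms* is defined in the same way.

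For a single predicate, dense just means infinite. No relation is assumed between the models of $\Phi$ and those of $\Psi$.

## 4 Closed Forms Modulo a Prime

Fix a network $W$ and a scheme, possibly with axioms, that matches it on a dense set. Let $\mathcal O\subset\mathbb C$ be a finitely generated ring containing $1/2$, all $\theta_i^{\pm1}$ and $\alpha^{\pm1}$, the coefficients of $g$ and the values of its factors (G1). Then $T_n$ and $Z_n$ are polynomials over $\mathcal O$.

**Lemma 1.** *There is a nonzero $\delta\in\mathcal O$ with the following property. For every maximal ideal $\mathfrak m$ not containing $\delta$, there are a finitely generated field $L\supseteq(\mathcal O/\mathfrak m)(\mathbf z)$, with $\mathbf z$ indeterminates, and a vector $\mathbf y$ over $L$, such that $T_n(\mathbf z)=Z_n(\mathbf y)$ in $L$ for all $n\ge n_0$.*

Call these ideals *good*. In a finitely generated domain, all residue fields at maximal ideals are finite, and the maximal ideals intersect in zero. Hence every nonzero element of $\mathcal O$ lies outside some good ideal.

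Fix a good ideal, and let $p$ be the characteristic of $L$. It is odd. For a power $Q$ of $p$, let $L^Q$ be the subfield of $Q$-th powers.

**Lemma 2.** *The field $\mathbb F=\bigcap_jL^{p^j}$ is finite and contains $\mathcal O/\mathfrak m$. Finitely many elements of $L$ that are linearly independent over $\mathbb F$ remain so over $L^Q$ for all sufficiently large $Q$.*

Both proofs are in the appendix. Put $q=|\mathbb F|$.

Suppose that a domain is partitioned into *blocks* whose sizes are powers of $p$. Choose a Sylow $p$-subgroup of the symmetric group of each block; it acts transitively on that block. Call a structure *invariant* if it is fixed by the product of these groups. We use three facts.

- **(S1)** In characteristic $p$, a sum of isomorphism-invariant terms over all structures equals the sum over the invariant ones. Every other orbit has size divisible by $p$.
- **(S2)** In an invariant structure, the 1-type is constant on each block. Each binary predicate is constant on $B\times B'$ for distinct blocks $B,B'$.
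- **(S3)** An orbit of ground atoms that involve an element of a block $B$ has size divisible by $|B|$, because it maps equivariantly onto $B$.

Let $u_0$ be the number of 1-types in the vocabulary of $\Psi$, and put $u=u_0^r$. Notice that $u$ does not depend on $\mathfrak m$.

**Lemma 3.** *There is a constant $C$, depending on the scheme and on $\mathbb F$, such that the following holds. Let $n'$ be a sum of $s$ powers of $q$, and let $Q$ be a power of $q$ that is sufficiently large in terms of $n'$. Suppose that $n=n'+Qn''$ with $n''\ge1$, and that*

$$T_n(\mathbf z)=\sum_{\mathbf j}A_{\mathbf j}(\mathbf z)\,\mathbf z^{Q\mathbf j},$$

*where each $A_{\mathbf j}\in\mathbb F[\mathbf z]$ has degree at most $n'^2$ in each variable. Then the $A_{\mathbf j}$ span a space of dimension at most $Cu^s$. For a scheme with axioms, the bound is $2^{O(s\log s)}$.*

*Proof.* Split the domain $[rn+r_0]$ into $s'=rs+r_0$ *small* blocks, of total size $rn'+r_0$, and $rn''$ *large* blocks of size $Q$. An invariant structure is a pair $(\omega',\omega'')$. Here $\omega'$ is its restriction to the small blocks, including the nullary atoms, and $\omega''$ gives the values of all other atoms.

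By (S3), the product of the literal weights in $\omega''$ is a $Q$-th power. So (S1) gives

$$Z_n(\mathbf y)=\sum_{\omega',\omega''}K(\omega',\omega'')\,y(\omega')\,\eta(\omega'')^Q,\tag{1}$$

where $K(\omega',\omega'')=\mathbf 1[\omega\models\Psi]\,g(\omega)\in\mathbb F$, the element $y(\omega')$ is the product of the literal weights in $\omega'$, and $\eta(\omega'')\in L$.

We first bound the rank of $K$. Group its rows by the 1-types of the small blocks. There are at most $u_0^{s'}$ groups. Within a group, $\mathbf 1[\omega\models\Psi]$ is the product of a function of $\omega'$ and a function of $\omega''$, because $\Psi$ only tests pairs. Write $\mathbf k=\mathbf k'+Q\mathbf k''$ and $\mathbf h=\mathbf h'+Q\mathbf h''$, where the singly primed terms come from $\omega'$. The vector $\mathbf k'$ is constant in the group. We consider each kind of factor.

- A factor (G1) depends only on the column, so it has rank at most one.
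- For (G2), we have $\ell(\mathbf h)-P(\mathbf k)=\ell(\mathbf h')-P(\mathbf k')+Qj$, where the integer $j$ depends only on the column. Take $Q$ larger than every $|\ell(\mathbf h')-P(\mathbf k')|$. The factor is then $\mathbf 1[j>0]+\mathbf 1[j=0]\,\mathbf 1[\ell(\mathbf h')\ge P(\mathbf k')]$, which has rank at most two.
- A factor (G3) depends on the row only through $\mathbf h'$ modulo $q-1$, so its rank is bounded in terms of $q$ and the scheme.
- A factor (G4) has rank at most $(s'+1)^{s'}+1$, as we verify in the appendix.

Rank is subadditive under sums and submultiplicative under entrywise products. Hence $\operatorname{rank}K\le Cu^s$, or $2^{O(s\log s)}$ with axioms.

Let $V$ be the $\mathbb F$-span of the elements $\sum_{\omega'}K(\omega',\omega'')y(\omega')$, one for each column. Then $\dim V\le\operatorname{rank}K$. By (1), $T_n(\mathbf z)=Z_n(\mathbf y)$ lies in the $L^Q$-span of $V$.

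Let $U$ be the $\mathbb F$-span of all $y(\omega')$ and all polynomials in $\mathbf z$ of degree at most $n'^2$ in each variable. This space is finite-dimensional and does not depend on $Q$ or $n''$. By Lemma 2, for large $Q$ every $\mathbb F$-linear functional on $U$ extends to an $L^Q$-linear functional on the $L^Q$-span of $U$.

If such a functional $\lambda$ vanishes on $V$, then $0=\lambda(T_n)=\sum_{\mathbf j}\lambda(A_{\mathbf j})\mathbf z^{Q\mathbf j}$. The variables $\mathbf z$ are algebraically independent over $\mathbb F$, so every $\lambda(A_{\mathbf j})$ is zero. Therefore every $A_{\mathbf j}$ belongs to $V$. ∎

## 5 A Rank Bound for Closed Forms

We now translate Lemma 3 into a statement about individual structures.

**Definition 4.** A structure is *plain* if its binary predicates are irreflexive. The *blow-up* $\omega[\mathbf t]$ of a plain structure replaces each element $a$ by $t_a$ copies. A predicate holds of copies exactly when it holds of the originals. The *shadow* of a plain structure records its unary atoms and, for each pair $\{a,b\}$ and binary predicate $R$, how many of $R(a,b)$ and $R(b,a)$ hold.

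Call two structures *similar* if both of the following hold.

- They satisfy the same monadic second-order sentences up to the quantifier rank of $\Phi$.
- Their numbers of tuples of each atomic type agree modulo $q-1$, for tuples up to the largest number of variables in a soft constraint.

There are finitely many similarity classes.

Suppose that a structure is partitioned into blocks, with each binary predicate constant on $B\times B'$ for distinct blocks. Replacing a block by a similar one does not change the weight in $\mathbb F$. For $\Phi$, this follows by playing the Ehrenfeucht–Fraïssé game block by block. For the soft constraints, each $N_i$ is a sum of products of tuple counts in the blocks, and $\theta_i^{q-1}=1$.

In particular, $W(\omega[\mathbf t])\in\mathbb F$ takes one value for all $\mathbf t$ whose entries are large and congruent to $1$ modulo $q-1$. Call this value $W^\infty(\omega)$. If $\Phi$ is first-order without equality, then

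$$W^\infty(\omega)=W(\omega)\quad\text{in }\mathbb F.\tag{2}$$

Indeed, blowing up preserves the truth value of $\Phi$, and $N_i(\omega[\mathbf t])$ is an integer polynomial in $\mathbf t$.

**Definition 5 (Extension matrix).** For a shadow $c$ on $[m]$, let $\widehat W(c)$ be the sum of $W^\infty(\omega)$ over all plain $\omega$ with shadow $c$. Given $s<m$, call the elements of $[s]$ *old* and the others *new*. A row of the matrix $M_{s,m}$ specifies a shadow on the old elements. A column specifies the rest of a shadow on $[m]$. The entry is $\widehat W$ of the resulting shadow.

**Example 2 (Example 1 continued).** A plain transitive relation is a strict partial order. View a graph as the shadow with count $1$ on its edges and $0$ elsewhere. Then $\widehat W$ is its number of transitive orientations, modulo $p$.

**Theorem 1.** *Suppose that $W$ has a closed form. There is an integer $u$ such that, for every good ideal, there is a constant $C$ with*

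$$\operatorname{rank}_{\mathbb F}M_{s,m}\le Cu^s\qquad\text{for all }m>s.$$

*If $W$ has a closed form with axioms, then for every good ideal the rank is at most $2^{O(s\log s)}$, uniformly in $m$.*

*Proof.* For a similarity class $\tau$ and a block of size $q^e$, define

$$B_{\tau,e}(\mathbf x)=\sum_{\beta}\prod_Px_P^{|P^\beta|/q^e}\ \in\mathbb F[\mathbf x],$$

where $\beta$ ranges over the invariant structures on the block that lie in $\tau$. The exponents are integers by (S3).

*Step 1: the block sizes.* Since $\mathbb F$ is finite, there is an infinite set $I$ of exponents along which every $B_{\tau,e}$ converges coefficientwise to a power series $B_\tau$. The $\mathbb F$-span of the $B_\tau$ is a finite set. So there is $v\ge2$ such that each nonzero series in it has a monomial of degree at most $v$ in every variable.

Choose $e_1<\dots<e_m$ in $I$ successively. Write $Q_a=q^{e_a}$ and $\Sigma_a=Q_1+\dots+Q_a$, with $\Sigma_0=0$. We require that:

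- $Q_1>v$, and $Q_1$ is large enough for the definition of $W^\infty$;
- $Q_{a+1}>\Sigma_a^2$ for all $a<m$;
- $B_{\tau,e_a}$ and $B_\tau$ agree on all monomials of degree at most $2\Sigma_{a-1}+v$ in each variable;
- $Q_{s+1}$ is large enough for Lemma 3 with $n'=\Sigma_s$.

Each condition holds once the current exponent is large enough. Put $n=\Sigma_m$.

*Step 2: the count as a tensor.* Use blocks of sizes $Q_1,\dots,Q_m$. By (S2), an invariant structure consists of a structure on each block and a pattern $\xi$ of binary atoms between blocks. Its weight in $\mathbb F$ is a function $W(\boldsymbol\tau,\xi)$ of this pattern and the similarity classes $\tau_a$ of the blocks.

Let $\mathbf c_{ab}$ be the vector of shadow counts of $\xi$ on $\{a,b\}$, with zeros at the unary predicates. Put $\mathbf d_a=\sum_{b<a}Q_b\mathbf c_{ab}$. This vector determines all $\mathbf c_{ab}$ with $b<a$, since $Q_{b+1}>2\Sigma_b$. By (S1),

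$$T_n(\mathbf z)=\sum_{\boldsymbol\tau,\xi}W(\boldsymbol\tau,\xi)\prod_{a=1}^mP_a(\mathbf z^{Q_a}),\qquad P_a(\mathbf x)=\mathbf x^{\mathbf d_a}B_{\tau_a,e_a}(\mathbf x).$$

The degree of $P_a$ in each variable is at most $Q_a+2\Sigma_{a-1}$. So the first $a$ factors together have degree at most $\Sigma_a^2<Q_{a+1}$ in each variable. An exponent of $\mathbf z$ therefore determines the exponents contributed by the separate factors. In other words, the coefficients of $T_n$ are the entries of the tensor

$$\mathcal T=\sum_{\boldsymbol\tau,\xi}W(\boldsymbol\tau,\xi)\,P_1\otimes\dots\otimes P_m.$$

View $\mathcal T$ as a matrix, with the first $s$ factors indexing rows. Its columns are the coefficient vectors of the polynomials $A_{\mathbf j}$ of Lemma 3, for $Q=Q_{s+1}$. Its rank thus satisfies the stated bound.

*Step 3: removing the binary atoms inside blocks.* Fix $a$, a possible value $\mathbf d$ of $\mathbf d_a$, and a set $\sigma$ of unary predicates. Let $\varepsilon_\sigma$ extract the coefficient of $\prod_{P\in\sigma}x_P$. We claim that there is a linear functional $\lambda_{a,\mathbf d,\sigma}$ on $\mathbb F[\mathbf x]$ with

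$$\lambda_{a,\mathbf d,\sigma}\big(\mathbf x^{\mathbf d'}B_{\tau,e_a}\big)=\mathbf 1[\mathbf d'=\mathbf d]\ \varepsilon_\sigma(B_{\tau,e_a})\tag{3}$$

for all $\tau$ and all possible values $\mathbf d'$ of $\mathbf d_a$.

It suffices to show that (3) respects linear relations. Suppose that $\sum_{\mathbf d',\tau}\kappa_{\mathbf d',\tau}\,\mathbf x^{\mathbf d'}B_{\tau,e_a}=0$, and put $b_{\mathbf d'}=\sum_\tau\kappa_{\mathbf d',\tau}B_\tau$. Assume that some $b_{\mathbf d'}$ is nonzero. Choose such an index $\mathbf d^*$ that is coordinatewise minimal, and a monomial $\mathbf x^{\boldsymbol\mu}$ of $b_{\mathbf d^*}$ with all exponents at most $v$.

By Step 1, the coefficient of $\mathbf x^{\mathbf d^*+\boldsymbol\mu}$ in the relation equals its coefficient in $\sum_{\mathbf d'}\mathbf x^{\mathbf d'}b_{\mathbf d'}$. Only indices $\mathbf d'\le\mathbf d^*+\boldsymbol\mu$ contribute. All coordinates of $\mathbf d'$ and $\mathbf d^*$ are multiples of $Q_1>v$, so this forces $\mathbf d'\le\mathbf d^*$. By minimality only $\mathbf d^*$ contributes, and the coefficient is nonzero, a contradiction.

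Hence every $b_{\mathbf d'}$ is zero. Since $\varepsilon_\sigma(B_{\tau,e_a})=\varepsilon_\sigma(B_\tau)$, the right side of (3) satisfies the relation, which proves the claim.

Now $\varepsilon_\sigma(B_{\tau,e_a})$ is $1$ if $\tau$ contains the block with unary atoms $\sigma$ and no binary atoms, and is $0$ otherwise. A shadow $c$ specifies $\mathbf d_a$ and $\sigma_a$ for each $a$, and so

$$\Big(\bigotimes_a\lambda_{a,\mathbf d_a,\sigma_a}\Big)(\mathcal T)=\widehat W(c).$$

The first $s$ functionals depend only on the row of $c$ in $M_{s,m}$. The others depend only on its column. Thus $M_{s,m}$ is obtained from the matrix of Step 2 by multiplying on the left and on the right, which cannot increase the rank. ∎

## 6 Closed Forms for Three-Variable Sentences and Axioms

The following sentences are the open cases listed by Beame et al. (2015).

| Name | Sentence |
|---|---|
| Untyped triangle | $\exists xyz.\,R(x,y)\wedge R(y,z)\wedge R(z,x)$ |
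| Typed triangle | $\exists xyz.\,R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,x)$ |
| Typed $j$-cycle, $j\ge3$ | $\exists x_1\dots x_j.\,R_1(x_1,x_2)\wedge\dots\wedge R_j(x_j,x_1)$ |
| Transitivity | $\forall xyz.\,E(x,y)\wedge E(y,z)\to E(x,z)$ |
| Homophily | $\forall xyz.\,R(x,y)\wedge S(x,z)\to R(z,y)$ |
| Extension axiom | all distinct $x_1,x_2,x_3$ satisfy $\exists y.\bigwedge_iE(x_i,y)$ |

**Theorem 2.** *None of these sentences, and none of their negations, has a closed form, even with axioms. The same holds for strict partial orders and for triangle-free graphs.*

*Proof.* The extension matrices of a sentence and its negation add up to that of $\top$, which has rank at most one. So it suffices to treat one of the two.

Let the old elements be $X\cup Y$, with $|X|=|Y|=l$. Rows are bipartite graphs $G\subseteq X\times Y$, and columns are indexed by sets $J\subseteq X\times Y$. In each case we obtain a nonzero multiple of one of the matrices

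$$\mathbf 1[G\cap J=\emptyset],\qquad\mathbf 1[J\subseteq G],\qquad\mathbf 1[G=J].$$

Each is a Kronecker power of an invertible $2\times2$ matrix and has rank $2^{l^2}$ over every field. Since $s=2l$, this contradicts Theorem 1 for large $l$.

Except for transitivity, all relations below are symmetric, so each structure is the only one with its shadow. Except for the extension axiom, we use (2), and we pad the columns with isolated elements to a common size.

*Untyped triangle and triangle-free graphs.* For each $(x,y)\in J$, add an element adjacent to $x$ and $y$. There is no triangle exactly when $G\cap J=\emptyset$.

*Typed cycles, including the typed triangle.* Let $R_1$ be $G$. For each $(x,y)\in J$, add a path $y,v_3,\dots,v_j,x$ whose successive edges lie in $R_2,\dots,R_j$. In a witnessing tuple, $x_2$ meets both $R_1$ and $R_2$, so it lies in $Y$. The tuple must then follow one of the paths. So there is no witness exactly when $G\cap J=\emptyset$.

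*Transitivity and strict partial orders.* We count transitive orientations, as in Example 2. Add an element $y_0$ and put $Y^+=Y\cup\{y_0\}$. Add an element $x_0$ adjacent exactly to $Y^+$. For each $(x,y)\in J$, add an element $v_{xy}$ adjacent exactly to $x$ and to $Y^+\setminus\{y\}$.

In a transitive orientation, two edges at a vertex whose other ends are nonadjacent must both enter it or both leave it. Since $Y^+$ is independent, we may assume, up to reversal, that all edges at $x_0$ leave $x_0$. Every other neighbor of an element of $Y^+$ is nonadjacent to $x_0$, so all edges at $Y^+$ enter $Y^+$. Finally, $v_{xy}\to y_0$ and $x$ is nonadjacent to $y_0$, so $v_{xy}\to x$.

The orientation is now determined. Its only directed paths of length two are $v_{xy}\to x\to y'$ with $(x,y')\in G$, and such a path violates transitivity exactly when $y'=y$. The entry is therefore $2\cdot\mathbf 1[G\cap J=\emptyset]$, and $p$ is odd.

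*Homophily.* Let $R$ be $G$ on the old elements. For each $x\in X$, add an element $x'$ and an $S$-edge $xx'$. Add an $R$-edge $x'y$ for each $(x,y)\in J$. The sentence holds exactly when $G=J$.

*Extension axiom.* A large blow-up satisfies it exactly when every set of at most three elements of the original graph has a common neighbor. For each $(x,y)\in J$, add two elements $v,v'$ adjacent to $y$, and call $\{x,v,v'\}$ *critical*. Let $D$ be the set of all elements so far.

For every noncritical $D'\subseteq D$ of size at most three, add four *witnesses* whose neighborhood in $D$ is $D'$. Pad with further witnesses for $\emptyset$, and make all witnesses a clique. Any noncritical set of at most three elements has a common neighbor among the witnesses for its intersection with $D$. The only possible common neighbor of $\{x,v,v'\}$ is $y$. So the entry is $\mathbf 1[J\subseteq G]$. ∎

**Corollary 1.** *Let $\Theta$ be a C² sentence with linear cardinality constraints and any number of axioms (G4), and fix $n_0$. There are only finitely many $z\in\mathbb C$ for which some complex symmetric weights give $\Theta$ the same weighted count as transitivity with weight $z$, for all $n\ge n_0$. All these $z$ are algebraic.*

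*Proof.* Finiteness follows from Theorem 2. The scheme of $\Theta$ has an integer-valued $g$, so the set of weights at which it matches is invariant under the automorphisms of $\mathbb C$. A transcendental number has infinitely many images under them. ∎

This covers the Markov logic weights $z=e^\lambda$ for every nonzero rational $\lambda$. We next show that the axioms themselves cannot be removed by any encoding.

**Theorem 3.** *Neither acyclic digraphs nor connected graphs have a closed form without axioms.*

*Proof.* Both classes are monadic second-order definable. Suppose that one has a closed form, and take $u$ from Theorem 1. Choose a good ideal that avoids $(u+2)!$, so that $p>u+2$.

*Connected graphs.* For at least two vertices, blowing up does not affect connectivity. Index rows and columns by partitions $\pi,\pi'$ of $[s]$. The row makes each part of $\pi$ a clique. The column adds, for each $i\in[s]$, a vertex adjacent to the part of $\pi'$ containing $i$.

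The entry is $1$ if $\pi\vee\pi'$ has one part, and $0$ otherwise. By Möbius inversion, as in Dowling and Wilson (1975), it equals

$$\sum_{\rho\ge\pi,\pi'}(-1)^{|\rho|-1}(|\rho|-1)!.$$

This writes the matrix as a diagonal matrix between two unitriangular ones. Its rank is the number of partitions with at most $p$ parts, which is at least $p^{s-p}$. This contradicts Theorem 1.

*Acyclic digraphs.* For a graph $G$ on $[m]$, viewed as in Example 2, $\widehat W(G)$ is the number of acyclic orientations. This is $(-1)^m\chi_G(-1)$ (Stanley 1973), which is congruent to $(-1)^m\chi_G(p-1)$. Here $\chi_G$ is the chromatic polynomial.

Let $\sigma,\tau\in[p-1]^s$. The old vertices are a clique $[p-1]$ and vertices $w_1,\dots,w_s$, with $w_i$ adjacent to $\sigma_i$. For each $j\in[p-1]$, add a new vertex adjacent to the clique except $j$, and to those $w_i$ with $\tau_i=j$. A proper $(p-1)$-coloring gives this vertex the color of $j$. Hence

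$$\chi_G(p-1)=(p-1)!\prod_{i=1}^s\big(p-3+\mathbf 1[\sigma_i=\tau_i]\big).$$

This is a nonzero multiple of the $s$-th Kronecker power of a matrix of rank at least $p-2$. So $(p-2)^s\le Cu^{s+p-1}$ for all $s$, which is impossible. ∎

## 7 Closed Forms for Soft Constraints

In this section all binary predicates are irreflexive; an atom $R(x,x)$ can be renamed as a unary predicate. A *soft network* has no other hard constraint. A *soft network on graphs* has a single predicate, which is binary and is also required to be symmetric.

A *context* is a universal two-variable sentence $\Gamma$, possibly with new predicates. We write $W\wedge\Gamma$ for the network with $\Gamma$ added to its hard constraint. Adding weighted quantifier-free two-variable formulas to a network is an example, since each can be represented by a defined predicate.

**Theorem 4.** *For a soft network $W$, the following are equivalent.*

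1. *$W\wedge\Gamma$ has a closed form for every context $\Gamma$.*
2. *$W(\omega)$ is determined by the number of elements of each 1-type and the number of pairs of each 2-type.*

*A soft network on graphs has a closed form if and only if its weight is determined by the numbers of vertices and edges.*

The indicator of a quantifier-free formula is an integer polynomial in the indicators of its atoms. Summing a monomial over all tuples gives zero or a homomorphism count. Hence

$$W(\omega)=\prod_F\beta_F^{\hom(F,\omega)},\tag{4}$$

where $F$ ranges over finitely many pairwise non-isomorphic plain structures, and each $\beta_F$ is positive and different from $1$. On graphs we take each $F$ to be a graph.

Call $F$ *wide* if some element is related to two distinct other elements. Suppose that some $F$ in (4) is wide. Among the wide ones with the largest number $v$ of elements, choose $F^*$ with the fewest true atoms. Let $a$ be an element of $F^*$ related to distinct elements $b$ and $c$.

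For $u\ge1$, take disjoint copies $F_0,\dots,F_u$ of $F^*$. For a permutation $\pi$ of $\{0,\dots,u\}$, form $\omega_\pi$ by moving the binary atoms between $a_i$ and $c_i$ to the pair $a_i,c_{\pi(i)}$. In the blow-ups $\omega_\pi[\mathbf t]$ below, each $a_i$ has exactly one copy and every other element has a positive number of copies. For fixed $\mathbf t$, all these blow-ups have the same 1-type and 2-type counts.

**Lemma 4.** *Suppose that condition 1 holds, or that $W$ is on graphs and has a closed form. Then there is $u\ge1$ such that, for all $\mathbf t$,*

$$\sum_\pi\operatorname{sgn}(\pi)\,W(\omega_\pi[\mathbf t])=0.$$

*Proof.* We first arrange that shadows determine the structures we use. On graphs this is automatic. Otherwise, order the elements of $F^*$ and introduce a unary color $C_i$ for each. Let $\Gamma$ define, for every binary predicate $R$,

$$R'(x,y)\leftrightarrow R(x,y)\wedge\bigvee_{i<j}\big(C_i(x)\wedge C_j(y)\big).$$

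Color each element by the element of $F^*$ that it copies. Related elements have different colors, so the counts for $R$ and $R'$ on a pair determine its $R$-atoms. By (2), the entry of the extension matrix at such a shadow is the $W$-weight of the structure. Take $u$ from Theorem 1, and fix $\mathbf t$ and a good ideal.

For a matrix $\nu$ of nonnegative integers indexed by $\{0,\dots,u\}^2$, define a structure as follows. Delete the $a_i$ from $\omega_{\rm id}[\mathbf t]$. Add $\nu_{ij}$ copies of $a$, attached to the copies of $c_j$ and to the copies of $F_i\setminus\{a_i,c_i\}$ as in $F^*$. Let $f(\nu)\in\mathbb F$ be its weight.

By (4), $f$ has period $q-1$ in each entry. It therefore has a Fourier expansion

$$f(\nu)=\sum_X\kappa_X\prod_{i,j}X_{ij}^{\nu_{ij}},$$

where $X$ ranges over the $(u+1)\times(u+1)$ matrices with nonzero entries in $\mathbb F$.

For words $\sigma,\tau\in\{0,\dots,u\}^s$, let $\nu(\sigma,\tau)_{ij}$ count the positions $l$ with $(\sigma_l,\tau_l)=(i,j)$. Fix $\mu\in\{0,\dots,q-2\}^{(u+1)^2}$. The matrix with entries $f(\mu+\nu(\sigma,\tau))$ is, up to repeated rows and columns, a submatrix of an extension matrix. The new elements are the copies of the $c_j$, and there are $s+O(1)$ old elements. So its rank is $O(u^s)$.

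By Fourier inversion, $\kappa_XX^{\otimes s}$ is a linear combination of these matrices, whose number does not depend on $s$. If $\kappa_X\ne0$, then $(\operatorname{rank}X)^s=O(u^s)$, and so $\det X=0$. Evaluating $f$ at the permutation matrices gives

$$\sum_\pi\operatorname{sgn}(\pi)\,W(\omega_\pi[\mathbf t])=\sum_X\kappa_X\det X=0\quad\text{in }\mathbb F.$$

The left side is an element of $\mathcal O$ that lies in every good ideal. It is therefore zero. ∎

**Lemma 5.** *Let $\Lambda_\pi(\mathbf t)=\log W(\omega_\pi[\mathbf t])$. For $\pi\ne\mathrm{id}$, the difference $\Lambda_\pi-\Lambda_{\rm id}$ is a nonconstant polynomial.*

*Proof.* We have

$$\hom(F,\omega_\pi[\mathbf t])=\sum_{\varphi:F\to\omega_\pi}\ \prod_{x\in F}t_{\varphi(x)},$$

with every $t_{a_j}=1$. If $F$ is not wide, its components have at most two elements, so this polynomial does not depend on $\pi$.

Let $F$ be wide, choose $i$ with $\pi(i)\ne i$, and consider the coefficient of $\prod_{x\in F_i\setminus\{a_i\}}t_x$. It counts the homomorphisms that hit each element of $F_i\setminus\{a_i\}$ once and send everything else into $\{a_0,\dots,a_u\}$. If $F$ has fewer than $v$ elements, it does not depend on $\pi$. If $F$ has $v$ elements, it is the total number of bijective homomorphisms from $F$ to the substructures induced on $(F_i\setminus\{a_i\})\cup\{a_j\}$, for $0\le j\le u$.

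In $\omega_{\rm id}$, the substructure with $j=i$ is $F^*$. Every other one of these substructures, in $\omega_{\rm id}$ or in $\omega_\pi$, is $F^*$ with some atoms removed: it lacks those between $a$ and $b$, or those between $a$ and $c$. By the choice of $F^*$, it receives no bijective homomorphism from a wide $F$ in (4). Likewise, the only such $F$ with a bijective homomorphism to $F^*$ is $F^*$ itself.

The coefficient in $\Lambda_{\rm id}-\Lambda_\pi$ is thus $|\mathrm{Aut}(F^*)|\log\beta_{F^*}\ne0$. ∎

*Proof (of Theorem 4).* Suppose that no $F$ in (4) is wide. Then each $\hom(F,\omega)$ is a product of integer linear forms in the type counts, which gives condition 2. After adding defined predicates for the two-element components, $W$ is a product of factors (G3). This gives a closed form in every context, and also for $W$ itself.

Suppose that some $F$ is wide. Lemma 5 with $u=1$ gives two structures with equal type counts and different weights, so condition 2 fails.

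Now assume the hypothesis of Lemma 4, and take its $u$. Choose a positive integer vector $\mathbf t^0$ at which the top-degree parts of all the differences in Lemma 5 are nonzero. Setting $\mathbf t=x\mathbf t^0$ in Lemma 4 and dividing by $W(\omega_{\rm id}[\mathbf t])$ gives

$$1+\sum_{\pi\ne\mathrm{id}}\operatorname{sgn}(\pi)\,e^{f_\pi(x)}=0\qquad(x=1,2,\dots),$$

where each $f_\pi$ is a nonconstant real polynomial. Collect the terms whose exponents differ by a constant. Distinct groups have distinct orders of growth, and the group of the term $1$ is nonzero. The fastest-growing nonzero group dominates for large $x$, so the sum cannot vanish. Hence condition 1 fails, and a network on graphs has no closed form. ∎

**Example 3.** The exponential random graph models with a nonzero parameter for triangles or for two-stars have no closed form. The network with the single soft constraint $E(x,y)\wedge E(x',y')$ has one, because its weight is $\theta^{|E|^2}$.

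## 8 Closed Forms for Hard Constraints

Two vertices of a graph are *twins* if they have the same neighborhood.

**Theorem 5.** *Let $W$ be a network whose hard constraint says that its only predicate $E$ is a graph satisfying a universal first-order sentence without equality. Let $\mathcal H$ be the class of these graphs. Then $W$ has a closed form if and only if one of the following holds.*

1. *The number of twin classes of the graphs in $\mathcal H$ is bounded.*
2. *$\mathcal H$ contains all graphs, and $W$ is determined by the numbers of vertices and edges.*

The class $\mathcal H$ is closed under induced subgraphs and blow-ups. For a graph $H$ on $V$ and a set $B\subseteq V\times V$, let $H_B$ extend $H$ by one vertex for each pair in $B$. Two pairs $(i,j)$ and $(i',j')$ are adjacent when $ii'$ is an edge of $H$. A pair $(i,j)$ is adjacent to $w\in V$ when $jw$ is an edge of $H$.

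**Lemma 6.** *If $W$ has a closed form, there is a constant $K$ with the following property. Every $H\in\mathcal H$ has a vertex coloring with $K$ colors, not necessarily proper, such that $H_B\in\mathcal H$ for the set $B$ of all pairs with equal colors.*

*Proof.* Fix a good ideal. By (2), raising the entries of an extension matrix to the power $q-1$ gives, on graphs, the indicator of $\mathcal H$. This indicator matrix has rank at most $(Cu^s)^{q-1}=O(u_1^s)$, where $u_1=u^{q-1}$.

If $B$ is the diagonal, then $H_B$ is a blow-up of $H$ and lies in $\mathcal H$. Enlarge the diagonal to a maximal set $B'$ with $H_{B'}\in\mathcal H$. For words $\sigma,\tau\in V^s$, add $s$ vertices to $H_{B'}$, the $l$-th having the adjacencies of a pair $(\sigma_l,\tau_l)$. By maximality and the closure properties, the result lies in $\mathcal H$ exactly when all these pairs lie in $B'$.

Regard $V$ as the set of new elements. The edges among old elements depend only on $\sigma$, and the remaining edges only on $\tau$. So the $s$-th Kronecker power of the indicator matrix of $B'$ has rank $O(u_1^s)$. That matrix therefore has rank at most $u_1$. Having entries $0$ and $1$, it has at most $K=2^{u_1}$ distinct rows.

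Color each vertex by its row. If $i$ and $j$ have the same color, then $(i,j)\in B'$, because $(j,j)\in B'$. Thus $H_B$ is an induced subgraph of $H_{B'}$. ∎

**Lemma 7.** *Suppose that $W$ has a closed form and that $\mathcal H$ has unbounded chromatic number. Then $\mathcal H$ contains all graphs.*

*Proof.* For graphs $D$ and $U$, let $D*U$ extend $D$ by vertices $(x,S)$, for $x\in V(U)$ and $S\subseteq V(D)$. The neighborhood of $(x,S)$ in $D$ is $S$. Two such vertices are adjacent when their first coordinates are adjacent in $U$.

We show by induction on $|V(D)|$ that $\mathcal H$ contains $D*U$ for graphs $U$ of arbitrarily large chromatic number. For empty $D$, this is the hypothesis.

Let $D'$ extend $D$ by a vertex with neighborhood $S_0$. Apply Lemma 6 to $H=D*U$, and classify the vertices $x$ of $U$ by the list of colors of all $(x,S)$. The number of classes is bounded in terms of $D$ and $K$. So some class induces a graph $U'$ whose chromatic number is as large as we wish. Choose an edge $x_0x_1$ of $U'$.

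In $H_B$, keep $D$, the vertex $w=(x_0,S_0)$, and the pairs

$$\big((x,S),(x_\epsilon,S)\big)\qquad\text{for }x\in V(U'),\ S\subseteq V(D),\ \epsilon\in\{0,1\}.$$

Such a pair has neighborhood $S$ in $D$, and it is adjacent to $w$ exactly when $\epsilon=1$. Adjacency between two pairs is given by their vertices $x$ in $U'$. The kept vertices therefore induce $D'*U'$. ∎

**Lemma 8.** *Suppose that $W$ has a closed form and that the number of twin classes in $\mathcal H$ is unbounded. Then $\mathcal H$ has unbounded chromatic number.*

*Proof.* Assume that the chromatic number is bounded. A graph whose adjacency matrix has rational rank $\rho$ has at most $2^\rho$ twin classes, so this rank is unbounded on $\mathcal H$. Splitting into color classes shows that $\mathcal H$ contains bipartite graphs $U=(X,Y)$ whose biadjacency matrices have arbitrarily large rank.

Let $U_d$ be the bipartite graph with sides $X\times2^{[d]}$ and $Y\sqcup[d]$, in which $(x,S)$ is adjacent to $S$ and to the neighbors of $x$. We show by induction on $d$ that $\mathcal H$ contains $U_d$ for graphs $U$ of arbitrarily large rank. The case $d=0$ has just been established.

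Apply Lemma 6 to $H=U_d$. Classify $x\in X$ by the list of colors of all $(x,S)$, and classify $y\in Y$ by its color. Some two classes $X',Y'$ induce a graph $U'$ whose rank is as large as we wish. If this rank is at least two, some $y^*\in Y'$ has a neighbor $x_1\in X'$ and a non-neighbor $x_0\in X'$.

In $H_B$, keep $[d]$, the vertex $y^*$, the pairs $(y,y)$ for $y\in Y'$, and the pairs $((x,S),(x_\epsilon,S))$ for $x\in X'$, $S\subseteq[d]$ and $\epsilon\in\{0,1\}$. They induce $U'_{d+1}$, with $y^*$ in the role of $d+1$. This completes the induction.

Every bipartite graph is an induced subgraph of a blow-up of some $U_d$, so $\mathcal H$ contains all bipartite graphs. If the universal sentence has $j$ variables, membership in $\mathcal H$ is decided by the induced subgraphs on at most $j$ vertices. Hence $\mathcal H$ contains every graph of girth greater than $j$. These graphs have unbounded chromatic number (Erdős 1959), a contradiction. ∎

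*Proof (of Theorem 5).* Suppose that $W$ has a closed form and condition 1 fails. By Lemmas 8 and 7, $\mathcal H$ contains all graphs. Theorem 4 then gives condition 2. Conversely, condition 2 gives a closed form by Theorem 4.

Under condition 1, $\mathcal H$ has finitely many twin-free members $H$ up to isomorphism, and every member is a blow-up of exactly one of them. Introduce a unary label for each vertex of each such $H$. Let $\Psi$ say that every element has exactly one label, that all labels come from the same $H$, and that edges follow the labels.

Put $\gamma(\mathbf k)=W(H[\mathbf k])/|\mathrm{Aut}(H)|$ when every label of $H$ is used, and $\gamma(\mathbf k)=0$ otherwise. This is a factor (G1). A blow-up of $H$ has exactly $|\mathrm{Aut}(H)|$ labelings that use all labels. So the scheme with $y_E=z$ and all other weights equal to $1$ computes $T_n(z)$. ∎

**Example 4.** Complete bipartite graphs, together with edgeless graphs, have at most two twin classes and have a closed form. Complete multipartite graphs have none. Neither do $K_j$-free graphs, for any $j\ge3$.

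## 9 Conclusion

We have shown that a closed form for the total counts of a network bounds the rank of its extension matrices modulo primes. This excludes closed forms for transitivity and the other cases of Beame et al., even with acyclicity, connectivity and equivalence axioms. It also gives a converse to the result of Malhotra and Serafini. Among the soft networks of Section 7, functions of the type counts are exactly those that their formula handles in every context.

The method has three limits. It needs a dense set of weights, so it says nothing about one algebraic weight, such as the unweighted number of transitive relations. It works modulo primes, so it does not cover formulas divided by $n!$, which is the usual normalization with a linear order axiom. It also does not cover nonlinear constraints on the cardinalities of binary predicates. Whether transitivity has a closed form in one of these wider senses remains to be decided.

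## Appendix

### Closed Forms Modulo a Prime

*Proof of Lemma 1.* Let $\mathcal A$ be the quotient of $\mathcal O[\mathbf z,\mathbf y]$ by the ideal generated by all $T_n(\mathbf z)-Z_n(\mathbf y)$ with $n\ge n_0$. A polynomial in the kernel of $\mathcal O[\mathbf z]\to\mathcal A$ vanishes wherever the scheme matches. By density, this map is injective.

Choose a prime ideal of $\mathcal A$ disjoint from the nonzero elements of $\mathcal O[\mathbf z]$. The quotient $\mathcal B$ is a domain that contains $\mathcal O[\mathbf z]$ and is finitely generated over it. By Proposition 5.23 of Atiyah and Macdonald (1969), there is a nonzero $f\in\mathcal O[\mathbf z]$ with the following property: every homomorphism from $\mathcal O[\mathbf z]$ to an algebraically closed field that does not annihilate $f$ extends to $\mathcal B$.

Let $\delta$ be a nonzero coefficient of $f$. For $\delta\notin\mathfrak m$, apply this property to the natural map into the algebraic closure of $(\mathcal O/\mathfrak m)(\mathbf z)$. Let $L$ be the field generated by the image of $\mathcal B$. ∎

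*Proof of Lemma 2.* The field $\mathbb F$ is perfect. As a subfield of a finitely generated field, it is finitely generated. A finitely generated perfect field of characteristic $p$ is finite. Every finite subfield of $L$ is perfect and so lies in $\mathbb F$.

Let $x_1,\dots,x_d$ be independent over $\mathbb F$. Let $K_Q\subseteq L^{\oplus d}$ be the $L$-span of their linear relations with coefficients in $L^Q$. These spaces decrease as $Q$ grows, so they stabilize at a space $K_\infty$.

For every large $Q$, the space $K_\infty$ is spanned by vectors over $L^Q$. Its unique reduced row echelon basis therefore has entries in $L^Q$ for every large $Q$, and hence in $\mathbb F$. Each vector of this basis is a relation among the $x_i$. So $K_\infty=0$. ∎

### The Rank of an Axiom

We complete the proof of Lemma 3 by bounding the rank of each factor (G4). There are $s'$ small blocks and at least one large block. By (S2), an invariant relation $R$ induces a loopless digraph $D$ on the blocks.

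*Connectivity.* There are at least two blocks, and adjacent blocks are completely joined. So $R$ is weakly connected exactly when $D$ is. This depends on $\omega'$ only through the partition of the small blocks into the components of the digraph that they induce. There are at most $s'^{\,s'}$ such partitions.

*Equivalence.* The relation $R$ is an equivalence exactly when three conditions hold. It is an equivalence inside each block. Every block on which it is not complete is unrelated to all other blocks. On the remaining blocks, $D$ with loops added is an equivalence.

Rows for which $R$ is not an equivalence on $\omega'$ are zero. Any other row is determined by the set of small blocks on which $R$ is complete and their partition into classes. This gives at most $(s'+1)^{s'}$ nonzero rows.

*Acyclicity.* If $R$ has an atom inside a block, then every element of that block has a successor in it, so there is a cycle. The absence of such atoms is a product of a condition on the row and a condition on the column. When there are none, $R$ is acyclic exactly when $D$ is.

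For a digraph $D$ on $m$ vertices,

$$\mathbf 1[D\text{ is acyclic}]=\sum_\pi(-1)^{m-|\pi|}\,\mathbf 1[\text{every arc goes from an earlier to a later part of }\pi],$$

where $\pi$ ranges over the ordered partitions of the vertices. If $D$ has a cycle, all terms vanish. Otherwise this is the statement that the strict order polynomial of the poset generated by $D$ has value $(-1)^m$ at $-1$ (Stanley 1970).

Group the terms by the ordered partition that $\pi$ induces on the small blocks. Each group is the product of a function of $\omega'$ and a function of $\omega''$. There are at most $s'^{\,s'}$ groups, which bounds the rank. ∎
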